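# The Exact Extent of a Limitation of the PAC-Bayes Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni and Moran showed that the learnability of one-dimensional thresholds has no PAC-Bayes proof. If a learner uses $m$ examples from a domain of size $n$, then on some realizable distribution its KL term is at least roughly $\log^{(m+1)}n$, the $(m+1)$-fold iterated logarithm.

We strengthen this theorem and show that the number of logarithms we obtain is optimal. For learners with a small advantage over guessing, the optimal KL term is $\Theta(\log^{(m)}n)$. For learners with error $\epsilon$, the number of logarithms is $2\epsilon m\pm O(\sqrt m)$. Our matching algorithms also answer a question of Livni and Moran: the number of examples with which a PAC-Bayes bound can certify error $\epsilon$ is $\Theta(\log^*n/\epsilon)$.

## 1 Introduction

A PAC-Bayes bound [14] controls the error of a randomized classifier by its empirical error and its KL divergence from a prior. The prior may depend on the data distribution, but not on the sample. Despite this freedom, Livni and Moran [13] proved that the framework fails on thresholds: for a fixed sample size, every learner has a KL term that grows with the size $n$ of the domain. They asked whether $O(\log^*n)$ examples suffice for a vanishing bound.

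In this work we determine how large the KL term must be. Our lower bound is exponentially larger than that of [13] for every fixed sample size $m$. At error $1/4$ it is larger by about $m/2$ exponentials. It holds with probability arbitrarily close to one, rather than $1/16$. It applies to all algorithms and all distribution-dependent priors, and we give learners that match it.

Several earlier results are related. For learners that are both proper and consistent, the mutual information between sample and output is $\Omega(\log\log n)$ [2, 17]. Qualitative connections between bounded information and the Littlestone dimension appear in [16, 18]. For unrestricted threshold learners, we know of no earlier improvement on the KL bound of [13].

More is known under differential privacy [1, 3, 4, 6, 12]. At constant accuracy, learning thresholds with $(1,m^{-2})$-privacy takes $\Theta(\log^*n\cdot\log\log^*n)$ examples [8, 19]. Yu, Deng and Liu [19] also estimate a neighborhood-growth parameter of thresholds by iterated logarithms, whose number they determine up to a constant factor. For the KL term we find the leading constant. Our $O(\log^*n)$ bound shows, in addition, that a PAC-Bayes guarantee costs asymptotically fewer examples than privacy.

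## 2 Preliminaries

### 2.1 Problem Setup

A hypothesis is a function $h:[n]\to\{\pm1\}$, where $n\ge2$. Its error under a distribution $D$ on $[n]\times\{\pm1\}$ is $\mathcal L_D(h)$, and its empirical error on a sample $S$ is $\mathcal L_S(h)$.

**The Class of Thresholds.** For $0\le k\le n$, let $h_k(x)=+1$ exactly when $x>k$. A distribution or sample is *realizable* if some $h_k$ has zero error on it.

**Iterated Logarithms.** We write $\log$ for the binary logarithm, and measure entropy and divergence in nats. Put $\log^{(0)}n=n$ and $\log^{(i+1)}n=\max\{1,\log\log^{(i)}n\}$. The least $i$ with $\log^{(i)}n=1$ is $\log^*n$.

### 2.2 PAC-Bayes Bounds

An algorithm maps each sample $S$ of size $m$ to a *posterior* $Q_S$, which is a distribution over arbitrary hypotheses. The errors of a posterior $Q$ are averages over $h\sim Q$, and $Q(x)$ denotes $\Pr_{h\sim Q}[h(x)=+1]$. We identify a deterministic output with a point mass.

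**Theorem 1 (PAC-Bayes Bound [5, 15]).** *Fix $D$, a prior $P$ and $\delta>0$. With probability at least $1-\delta$ over $S\sim D^m$, every posterior $Q$ satisfies*
$$\mathcal L_D(Q)\le2\mathcal L_S(Q)+2\,\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}m.\tag{1}$$

## 3 Main Results

The theorem of [13] gives, for every algorithm, a realizable $D$ such that for every prior, with probability at least $1/16$,
$$\mathrm{KL}(Q_S\|P)=\tilde\Omega\Big(\frac{\gamma^2}{m^2}\log\frac\Phi m\Big)\quad\text{or}\quad\mathcal L_D(Q_S)>\frac12-\gamma-\frac m\Phi,\qquad\Phi=\frac{\log^{(m)}n}{(10m/\gamma)^{3m}}.$$
We prove the following. All proofs are in Section 5.

**Theorem 2 (Main Result).** *There is an absolute constant $C$ with the following property. Let $1\le t\le m$ be integers, let $\gamma,\delta\in(0,1/2]$, and put $\kappa=(\gamma\delta/m)^C$. Suppose that $\log^{(t)}n\ge\kappa^{-2}$, and consider any algorithm on samples of size $m$.*

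*(a) For every $p\in(0,1]$ there is a realizable $D$ such that for every prior $P$, with probability at least $\Pr[1\le\mathrm{Bin}(m,p)\le t]-\delta$ over $S\sim D^m$,*
$$\mathrm{KL}(Q_S\|P)\ge\kappa\sqrt{\log^{(t)}n}\qquad\text{or}\qquad\mathcal L_D(Q_S)>p\Big(\frac12-\gamma\Big).$$

*(b) Let $t=m$, and suppose that $\mathbb E\,\mathcal L_D(Q_S)\le1/2-\gamma$ for every realizable $D$. Then there is a realizable $D$ such that for every prior $P$, with probability at least $\gamma/2$,*
$$\mathrm{KL}(Q_S\|P)\ge\kappa\log^{(m)}n.$$

The setting of [13] is the case $p=1$, $t=m$ of part (a), where the probability is $1-\delta$. The next theorem supplies the matching algorithms.

**Theorem 3 (Upper Bounds).** *Let $1\le t\le m$. For each item below there is an algorithm such that every realizable $D$ has a prior $P$ with the stated guarantee. In (a) and (b) the algorithm is deterministic and outputs a threshold.*

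*(a) Always $\mathcal L_S(Q_S)\le t/(2m)$, and $\mathbb E\,\mathrm{KL}(Q_S\|P)\le m\log^{(t)}n+O(m^2)$.*

*(b) Always $\mathcal L_S(Q_S)\le t/m$, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{KL}(Q_S\|P)=O\big(t+\log^{(t)}n+\log(1/\delta)\big).$$

*(c) $\mathbb E\,\mathcal L_D(Q_S)\le\frac12-\frac1{4(m+1)^2}$, and $\mathbb E\,\mathrm{KL}(Q_S\|P)\le\log^{(m)}n+O(m)$.*

Theorems 2(b) and 3(c) immediately settle the case of a small advantage.

**Corollary 1.** *Fix $m\ge1$ and $0<\gamma\le\frac1{4(m+1)^2}$. Over algorithms $A$ whose expected error is at most $1/2-\gamma$ on every realizable $D$,*
$$\inf_A\,\sup_D\,\inf_P\ \mathbb E\,\mathrm{KL}(Q_S\|P)=\Theta(\log^{(m)}n)\qquad(n\to\infty).$$

For constant error we use two abbreviations. Fix $\epsilon,\delta\in(0,1/2)$.

- A value $K$ is *achievable* if some algorithm has, for every realizable $D$, a prior such that with probability at least $1-\delta$, both $\mathcal L_D(Q_S)\le\epsilon$ and $\mathrm{KL}(Q_S\|P)\le K$.
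- A value $K$ is *unavoidable* if every algorithm has a realizable $D$ such that for every prior, with probability at least $1-\delta$, either $\mathcal L_D(Q_S)>\epsilon$ or $\mathrm{KL}(Q_S\|P)\ge K$.

**Corollary 2.** *There is $c=c(\epsilon,\delta)$ such that for all large $m$ and all $n\ge n_0(m,\epsilon,\delta)$, the value $\log^{(\lceil2\epsilon m+c\sqrt m\rceil)}n$ is unavoidable and the value $\log^{(\lfloor2\epsilon m-c\sqrt m\rfloor)}n$ is achievable.*

**Corollary 3.** *(i) For some algorithm using $O\big((\log^*n+\log(1/\delta))/\epsilon\big)$ examples, every realizable $D$ has a prior for which the right side of (1) is at most $\epsilon$ with probability at least $1-\delta$.*

*(ii) Fix $\epsilon,\delta$ and $\alpha\in(0,1)$, and let $n$ be large. If $m\le(1-\alpha)\frac{\log^*n}{2\epsilon}$, then $2^m$ is unavoidable. If $m\ge(1+\alpha)\frac{\log^*n}{2\epsilon}$, then $O(m^2)$ is achievable.*

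Thus, for fixed $\epsilon$, fixed small $\delta$ and large $n$, certifying error $\epsilon$ through (1) takes $\Theta(\log^*n/\epsilon)$ examples, with absolute implied constants.

## 4 Technical Overview

The lower bound finds a subdomain on which the algorithm has a simple form. It then chooses a hard distribution on that subdomain at a random scale. The upper bounds select a threshold that can be nearly recovered from several different parts of the sample, which forces the output to have low entropy.

**Technical Comparison with the Work by Livni and Moran [13].** Following Alon et al. [1], their proof uses Ramsey's theorem to make predictions depend only on relative order. An accurate posterior must then jump at a sample point, and binary search recovers that point. We retain the coloring and the role of jumps, and make three changes.

1. We stop the Erdős–Rado argument [10] one step early. This saves an exponential, but leaves an arbitrary dependence on the smallest sample point. The random scale handles that dependence.
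2. We replace binary search by a martingale inequality, which detects oscillation of any shape. In the private setting, Dharangutte and Sanyal [7] replaced binary search by a different tool, Hilbert's inequality.
3. We use the standard device of placing mass on a padding point, so that the coloring involves only $t$ of the $m$ examples.

### 4.1 Proof Sketch and Key Definitions

#### 4.1.1 Detecting a Hard Distribution: Semi-Homogeneity

Call $(n,+1)$ the *padding example*, and let $Z\subseteq[n-1]$. A *$(Z,t)$-sample* is a sample of size $m$ consisting of padding examples and of examples at distinct points $z_1<\dots<z_M$ of $Z$, where $1\le M\le t$. Put $z_{M+1}=\infty$. The *type* $\tau$ of the sample records which coordinates hold padding, and the rank and label of each other coordinate.

**Definition 1.** An algorithm is *$(t,\eta)$-semi-homogeneous* on $Z$ if there are functions $g_{\tau,z}:Z\to[0,1]$ with the following property. Every $(Z,t)$-sample $S$ of type $\tau$ admits numbers $\mu_2,\dots,\mu_M$ such that, for $x\in Z\setminus\{z_1,\dots,z_M\}$,
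$$|Q_S(x)-g_{\tau,z_1}(x)|\le\eta\ \text{ if }x<z_2,\qquad|Q_S(x)-\mu_i|\le\eta\ \text{ if }z_i<x<z_{i+1},\ i\ge2.$$

**Lemma 1 (Large Semi-Homogeneous Sets).** *Let $\eta\in(0,1)$ and $1\le t\le m$. Suppose that $\log^{(t)}n\ge C_0m^2/\eta$, where $C_0$ is a large absolute constant. Then every algorithm is $(t,\eta)$-semi-homogeneous on some set of size $2^b$ with $b\ge\log^{(t)}n/(4m)$.*

#### 4.1.2 Hard Distribution $\Rightarrow$ Lower Bound: Energy

Let $|Z|=2^b$. For $0\le l\le b$, split $Z$ into $2^l$ consecutive *blocks of depth $l$* of equal size. Let $B_l(x)$ be the one containing $x$. For $f:Z\to[0,1]$, write $f(B)$ for the average of $f$ on $B$.

Let $v_l^r(f,x)$ be the variance of $f(B)$ when $B$ is a uniformly random block of depth $l+r$ inside $B_l(x)$. This is nondecreasing in $r$ and convex in $f$. Define the *energy*
$$\mathcal E_k^r(f,x)=\sum_{l=k}^{b-r}v_l^r(f,x).$$

**Lemma 2 (Energy Lemma).** *Let $r\ge1$, and let $x$ be uniform in a block of depth $k$. Every $f:Z\to[0,1]$ satisfies*
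$$\mathbb E_x\,\mathcal E_k^r(f,x)\le r/4.\tag{2}$$
*Moreover, for every prior $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$ over $x$, all posteriors $Q$ simultaneously satisfy*
$$\mathcal E_k^r(Q,x)\le\frac r2\Big(\mathrm{KL}(Q\|P)+\ln\frac2\beta\Big).\tag{3}$$

Apart from padding, our hard distribution is uniform on a random block, with the threshold in its middle. An accurate posterior must either jump at some $z_i$ with $i\ge2$, or use a function $g_{\tau,z_1}$ that oscillates on the block. In the second case it typically oscillates at many finer scales too, because $(\tau,z_1)$ says little about the depth of the block. In both cases the energy at some sample point is large.

#### 4.1.3 Matching Algorithms: Redundant Interior Points

An *interior point* of a multiset $W$ is an integer between $\min W$ and $\max W$, inclusive.

**Lemma 3 (Redundant Interior Points).** *Let $t\ge1$, $d\in\{1,2\}$ and $w=d(t-1)+1$. One can assign an interior point $c(W)$ to each multiset $W$ of $w$ points of $[n]$, and a list $\Lambda(V)\subseteq[n]$ to each multiset $V$ of at most $w$ points, so that:*

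1. *All lists have size at most $T$, where $\ln T\le\log^{(t)}n+O(t)$.*
2. *If $d=1$, then $c(W)\in\Lambda(V)$ whenever $V$ is $W$ with one element removed.*
3. *If $d=2$, then $c(W)\in\Lambda(V_1)\cap\Lambda(V_2)$ for some submultisets $V_1,V_2$ that use disjoint positions of $W$.*

The construction recurses on lengths of common prefixes. This idea underlies the stepping-up lemma [9] and the private algorithms of [4, 6, 12], which build on the recursion in [3]. Recovering an output after deletions is also central to [8]. Our recursion spends only $d$ points per level, and item 3 is what yields a KL term linear in $t$.

## 5 Proofs

### 5.1 Proof of Theorem 2

**Parameters.** Choose an integer $a$ so that $\sigma=2^{-a}$ satisfies
$$\frac{\gamma\delta}{100m^2}<\sigma\le\frac{\gamma\delta}{50m^2}.$$
For large $C$, Lemma 1 applies with $\eta=\sigma^4$. It gives a set $Z$ of size $2^b$ with $b\ge\log^{(t)}n/(4m)\ge\sigma^{-24}$.

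- For part (a), put $L=\lfloor\sqrt b\rfloor$ and $R=L+2a$.
- For part (b), put $p=1$, $L=\lfloor b/8\rfloor$ and $R=a$.

Let $K=\sigma^9\min\{L,b/R\}$. Then $K\ge\sigma^{10}\sqrt b$ in (a), and $K\ge\sigma^{10}b$ in (b). Hence $K\ge\ln(2/\sigma)$, and for large $C$ it exceeds the KL bound claimed in the theorem. Write $\pi=\Pr[1\le\mathrm{Bin}(m,p)\le t]$.

**The Random Distribution.** For a block $J$, let $D_J$ return the padding example with probability $1-p$. Otherwise it returns a uniform point of $J$, labeled $-1$ on the left half and $+1$ on the right half. This distribution is realizable. Fix an arbitrary prior $P_J$ for each $J$.

Draw $k$ uniformly from $\{0,\dots,\lfloor b/2\rfloor\}$, then a uniform block $J$ of depth $k$, and then $S\sim D_J^m$. Given $k$, independently draw $\ell$ uniformly from $\{k+a,\dots,k+a+L-1\}$. Abbreviate $\mathrm{KL}=\mathrm{KL}(Q_S\|P_J)$.

It suffices to prove the claimed probability bounds in this experiment. Indeed, if every $D_J$ had a prior violating the theorem, we could use these priors as the $P_J$ and average over $J$.

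**Cells and Pieces.** The *cells* are the $1/\sigma$ blocks of depth $k+a$ in $J$. The *pieces* of $B_\ell(x)$ are its $1/\sigma$ blocks of depth $\ell+a$. Let $G$ record $k$, $J$, and, for each example, its cell or the fact that it is padding.

Call the outcome *regular* if there are between $1$ and $t$ non-padding examples and they lie in distinct cells. This is determined by $G$, and has probability at least $\pi-m^2\sigma$. Given a regular $G$, the type $\tau$ is fixed, and $z_1,\dots,z_M$ are independent and uniform in their cells. Write $g=g_{\tau,z_1}$.

A depth $l\le b/2$ is *rough* for $(\tau,z)$ if $v_l^R(g_{\tau,z},z)>\sigma^6$. The outcome is *smooth* if it is regular and $k$ is not rough for $(\tau,z_1)$. This is determined by $(G,z_1)$.

For a smooth outcome with $M\ge2$, let $B^-$ be the first piece of $B_\ell(z_2)$, and define
$$Y=g(B^-)-g(J),\qquad\omega=\sigma\sum_Iy_I.$$
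The sum is over the cells $I$ that lie to the right of $z_2$ and contain no sample point, and $y_I$ is the label of $I$. For all other outcomes put $Y=\omega=0$. Note that $|Y|,|\omega|\le1$, and that $\omega$ is determined by $(G,z_1)$.

**Claim 1.** *With probability at least $\pi-10m^2\sigma$, either $\mathrm{KL}>K$ or*
$$\mathcal L_{D_J}(Q_S)\ge p\big(\tfrac12-\omega Y-2m\sigma\big).\tag{4}$$

**Claim 2.** *With the parameters of part (a), $\mathbb E\,Y^2\le\sigma^4$. With those of part (b), $|\mathbb E[\omega Y]|\le2\sigma$.*

We first deduce the theorem. In (a), Markov's inequality gives $\Pr[|Y|>\sigma]\le\sigma^2$. So with probability at least $\pi-11m^2\sigma\ge\pi-\delta$, either $\mathrm{KL}>K$ or the error is at least $p(1/2-3m\sigma)>p(1/2-\gamma)$.

In (b) we have $p=\pi=1$, and the right side of (4) never exceeds $3/2$. Taking expectations gives
$$\tfrac12-\gamma\ge\tfrac12-2\sigma-2m\sigma-\tfrac32\big(10m^2\sigma+\Pr[\mathrm{KL}>K]\big).$$
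Since $19m^2\sigma\le\gamma/4$, it follows that $\Pr[\mathrm{KL}>K]\ge\gamma/2$. ∎

#### 5.1.1 Proof of Claim 1

We remove four events from the regular outcomes.

1. *Inequality (3), with prior $P_J$ and $\beta=\sigma$, fails at some $z_i$ for some $r\in\{a,R\}$.* Each non-padding example is uniform in $J$, so this has probability at most $2m\sigma$.
2. *Some $z_i$ lies in the first or last piece of $B_\ell(z_i)$.* This has probability at most $2m\sigma$.
3. *Some $z_i$ has $v_\ell^a(Q_S,z_i)>\mathcal E_k^a(Q_S,z_i)/(\sigma L)$.* By Markov's inequality over $\ell$, this has probability at most $m\sigma$.
4. *The depth $k$ is rough for $(\tau,z_1)$, but fewer than $\sigma^2b$ depths $l\ge k+a$ are rough for it.*

To bound the fourth event, let $w_\tau$ be the probability of a regular outcome of type $\tau$. It is unchanged by conditioning on $k$ and $J$. For every $z\in Z$,
$$\Pr[\text{regular, type }\tau,\ z_1=z\mid k]\le2^{-k}\cdot w_\tau\cdot2^{k+a-b}=\frac{w_\tau}{\sigma2^b},$$
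because $J$ must equal $B_k(z)$ and $z_1$ is uniform in its cell. For fixed $(\tau,z)$, only the largest $\sigma^2b+a\le2\sigma^2b$ rough depths can serve as $k$ in the fourth event. Each value of $k$ has probability at most $2/b$. Summing over $\tau$ and $z$ bounds the probability of this event by $4\sigma$.

The remaining regular outcomes have probability at least $\pi-10m^2\sigma$. Fix one of them with $\mathrm{KL}\le K$. As the first event does not occur,
$$\mathcal E_k^r(Q_S,z_i)\le rK\qquad\text{for all }i\text{ and }r\in\{a,R\}.\tag{5}$$

**The outcome is smooth.** Otherwise there are at least $\sigma^2b$ rough depths $l\ge k+a$. For each of them, $B_l(z_1)$ lies in the cell of $z_1$, where $|Q_S-g|\le\sigma^4$ except at $z_1$ itself. Since $l+R\le b-4a$, blocks of depth $l+R$ have at least $\sigma^{-4}$ points. The averages of $Q_S$ and $g$ on such blocks inside $B_l(z_1)$ therefore differ by at most $2\sigma^4$. Hence
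$$\sqrt{v_l^R(Q_S,z_1)}\ge\sigma^3-2\sigma^4\ge\sigma^3/2.$$
This gives $\mathcal E_k^R(Q_S,z_1)\ge\sigma^8b/4>\sigma^9b\ge RK$, contradicting (5).

**The jumps are small.** By (5) and the absence of the third event,
$$v_\ell^a(Q_S,z_i)\le\frac{aK}{\sigma L}\le a\sigma^8\le\sigma^7.$$
Among $1/\sigma$ numbers with variance $v$, each is within $\sqrt{v/\sigma}$ of the mean. So the averages of $Q_S$ on the first and last pieces of $B_\ell(z_i)$ differ by at most $2\sigma^3$.

These two pieces lie in the cell of $z_i$, strictly on opposite sides of $z_i$. Semi-homogeneity thus gives $|\mu_2-g(B^-)|\le4\sigma^3$, and $|\mu_i-\mu_{i-1}|\le4\sigma^3$ for $i\ge3$.

**The error is large.** Let $I$ be a cell containing no sample point. If $I$ lies to the right of $z_2$, the previous step gives
$$|Q_S(I)-g(J)-Y|\le4m\sigma^3+\sigma^4\le\sigma.$$
Otherwise we use smoothness, which implies $v_k^a(g,z_1)\le\sigma^6$, and obtain
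$$|Q_S(I)-g(J)|\le\sigma^4+\sigma^{5/2}\le\sigma.$$
At most $m$ cells contain sample points, and the labels of all cells sum to zero. Conditioned on a test point in $J$, the error is therefore
$$\frac12-\sigma\sum_{\text{all cells }I}y_I\big(Q_S(I)-g(J)\big)\ge\frac12-\omega Y-\sigma-m\sigma.$$
This proves (4). ∎

#### 5.1.2 Proof of Claim 2

Condition on $(G,z_1)$. We may assume that the outcome is smooth and that $M\ge2$. Then $g$ and $\omega$ are fixed, and $z_2$ is uniform in its cell $I$, independently of $\ell$.

For (a), condition also on $\ell$. The block $B^-$ is uniform over a $\sigma^2$ fraction of the blocks of depth $\ell+a$ in $J$. Since $\ell+a\le k+R$,
$$\mathbb E\,Y^2\le\sigma^{-2}v_k^R(g,z_1)\le\sigma^4.$$

For (b), write
$$Y=\big[g(B^-)-g(B_\ell(z_2))\big]+\big[g(B_\ell(z_2))-g(J)\big].$$
The square of the first term is at most $v_\ell^a(g,z_2)/\sigma$. By (2), applied to the block $I$, the expectation of this square is at most $a/(4\sigma L)\le\sigma^2$. The second term has mean $g(I)-g(J)$, whose absolute value is at most $\sigma^{5/2}$ by smoothness. Thus $|\mathbb E[Y\mid G,z_1]|\le2\sigma$, and the claim follows. ∎

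### 5.2 Proof of Lemma 1

**A Coloring.** Color each set $\{u_0<\dots<u_t\}\subseteq[n]$ as follows. For every $1\le M\le t$, every type with $M$ non-padding examples, and every $0\le i\le M$, form the sample $S$ of that type on $\{u_0,\dots,u_M\}\setminus\{u_i\}$. Record the rounded prediction $\eta\lfloor Q_S(u_i)/\eta\rfloor$. The color is the list of all these values.

There are at most $(2m+1)^m$ types, so the number of colors is at most
$$q=(1+1/\eta)^{(m+1)(2m+1)^m}.$$
Put $\lambda=\log^{(t)}n$. For large $C_0$,
$$\lambda\ge8m^2\qquad\text{and}\qquad\lambda\ge2\big(\log\log(2q)+\log(2m)+m\big).\tag{6}$$

**Stepping Down.** We recall the step of Erdős and Rado [10]. Let $1\le r\le m$, and color the $(r+1)$-subsets of an ordered set of size at least $(2q)^{s^m}$ with at most $q$ colors. Then on some subset of size $s$, the color depends only on the $r$ smallest elements.

To see this, keep a reservoir, initially the whole set, and repeatedly select and remove its minimum. After each selection, consider in turn each new $r$-set $E$ of selected points, and restrict the reservoir to the largest class of points $y$ giving $E\cup\{y\}$ the same color. Over $s$ selections, the reservoir shrinks by a factor of at most $2^sq^{\binom sr}\le(2q)^{s^m}$. So $s$ selections are possible, and the selected points have the required property.

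Apply this step $t-1$ times. Each time, use the coloring induced on the initial elements, giving an arbitrary color to sets that have no extension. The resulting sizes are $s_0=n$ and
$$s_{j+1}=\big\lfloor(\log s_j/\log(2q))^{1/m}\big\rfloor.$$
By induction, $\log s_j\ge\log^{(j+1)}n/(2m)$ for $j\le t-1$. Indeed, for $j+2\le t$, (6) gives
$$\log s_{j+1}\ge\frac{\log^{(j+2)}n-\log(2m)-\log\log(2q)}m-1\ge\frac{\log^{(j+2)}n}{2m}.$$
We obtain a set of size at least $2^{\lambda/(2m)}\ge2t$ on which the color depends only on $(u_0,u_1)$.

**Wrapping Up.** Remove the $t$ largest elements, and let $Z$ be a largest remaining subset whose size is a power of two, say $2^b$. Then $Z\subseteq[n-1]$ and $b\ge\lambda/(2m)-2\ge\lambda/(4m)$.

Take a $(Z,t)$-sample and another point $x\in Z$. Extend $\{z_1,\dots,z_M,x\}$ to a $(t+1)$-set using the removed elements. It follows that the rounded value of $Q_S(x)$ depends only on the type, the rank of $x$, and the two smallest elements of $\{z_1,\dots,z_M,x\}$.

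If $x<z_2$, these data are determined by $(\tau,z_1,x)$. This defines $g_{\tau,z_1}(x)$, and unused values may be set to zero. If $z_i<x<z_{i+1}$ with $i\ge2$, the data do not vary with $x$. This defines $\mu_i$. ∎

### 5.3 Proof of Lemma 2

The variables $X_l=f(B_l(x))$, for $l\ge k$, form a martingale with values in $[0,1]$. Hence
$$\mathbb E\,v_l^r(f,x)=\mathbb E(X_{l+r}-X_l)^2=\sum_{i=l}^{l+r-1}\mathbb E(X_{i+1}-X_i)^2.$$
Summing over $l$ counts each increment at most $r$ times. The total variance is at most $1/4$, so (2) follows.

We next use the classical energy inequality (see [11]), whose proof is short. Write $v_l=v_l^r(f,x)$. This variable is determined by $B_l(x)$. By (2), applied inside that block, $\mathbb E[\sum_{l'\ge l}v_{l'}\mid B_l(x)]\le r/4$. Repeatedly summing out the largest index gives
$$\mathbb E\big[\mathcal E_k^r(f,x)^j\big]\le j!\sum_{l_1\le\dots\le l_j}\mathbb E[v_{l_1}\cdots v_{l_j}]\le j!\,(r/4)^j.$$
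Therefore $\mathbb E_x\exp\big(\frac2r\mathcal E_k^r(f,x)\big)\le\sum_{j\ge0}2^{-j}=2$.

For a hypothesis $h$, put $\phi_x(h)=\frac2r\mathcal E_k^r(\mathbf 1[h=+1],x)$. By Markov's inequality, $\mathbb E_{h\sim P}\,e^{\phi_x(h)}\le2/\beta$ with probability at least $1-\beta$ over $x$. For such $x$, convexity and the Donsker–Varadhan inequality give, for every $Q$,
$$\tfrac2r\mathcal E_k^r(Q,x)\le\mathbb E_{h\sim Q}\,\phi_x(h)\le\mathrm{KL}(Q\|P)+\ln\mathbb E_{h\sim P}\,e^{\phi_x(h)}.$$
This is (3). ∎

### 5.4 Proof of Lemma 3

**Notation.** Put $r=t-1$, $n_i=\lceil\log^{(i)}n\rceil$ and $U_i=\{0,\dots,n_i-1\}$. Identify $[n]$ with $U_0$ by a shift. Write the elements of $U_i$ as binary strings of length $n_{i+1}$. For distinct $y,y'\in U_i$, the length $\mathrm{lcp}(y,y')$ of their longest common prefix belongs to $U_{i+1}$.

A *caterpillar* is a nonempty set $V$ of distinct strings that can be listed as $y_1,\dots,y_s$ so that
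$$\mathrm{lcp}(y_j,y_{j'})=\ell_j\ \text{ for all }j<j',\qquad\text{where }\ell_1<\dots<\ell_{s-1}.$$
Put $\Delta(V)=\{\ell_1,\dots,\ell_{s-1}\}$. The *tips* of $V$ are $y_{s-1}$ and $y_s$, or just $y_1$ if $s=1$. Neither notion depends on the listing. Every nonempty subset of a caterpillar is a caterpillar.

The three *completions* of a proper prefix $v$ are $v0\cdots0$, $v10\cdots0$ and $v1\cdots1$.

**The Interior Point.** For a multiset $W$ of $d(r-i)+1$ elements of $U_i$, define $c_i(W)$ by the first applicable rule. Choices are resolved in any fixed way.

1. If $i=r$, return the only element of $W$.
2. If some element of $W$ is repeated, return it.
3. If, for some string $u$, each of $u0$ and $u1$ is a prefix of at least two elements of $W$, return $u10\cdots0$.
4. Otherwise $W$ is a caterpillar $y_1,\dots,y_s$. Let $W'=\{\ell_1,\dots,\ell_{s-d}\}$ and $\ell=c_{i+1}(W')$. Let $v$ be the prefix of $y_s$ of length $\ell$. Return a completion of $v$ that is an interior point of $W$.

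Rules 1–3 clearly return interior points. In rule 4, the bit after the longest common prefix splits $W$ into two nonempty parts. One part is a singleton, since rule 3 does not apply. Calling it $y_1$ and repeating shows that $W$ is a caterpillar.

A suitable completion exists. By induction, $\ell_1\le\ell\le\ell_{s-d}$. If $\ell=\ell_1$, then $v10\cdots0$ lies between $y_1$ and $y_s$. If $\ell>\ell_1$, then $y_s$ extends $v$ and $y_1$ does not, so $v0\cdots0$ or $v1\cdots1$ lies between them. Note also that both tips extend $v$. Set $c=c_0$.

**The Lists.** Put $\Lambda_r(V)=U_r$ for every $V$, including the empty multiset. For $i<r$, let $\Lambda_i(V)$ consist of those of the following strings that lie in $U_i$:

- the elements of $V$;
- the strings $u10\cdots0$ for which both $u0$ and $u1$ are prefixes of elements of $V$;
- if $V$ is a caterpillar, the completions of the length-$\ell$ prefix of each tip, for each $\ell\in\Lambda_{i+1}(\Delta(V))$.

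The first two items contribute at most $2w$ strings, and the third at most $6|\Lambda_{i+1}(\Delta(V))|$. Hence the lists $\Lambda=\Lambda_0$ have size at most $T=6^r(n_r+w)$. This proves item 1.

We prove items 2 and 3 for $c_i$ and $\Lambda_i$, by downward induction on $i$.

**Redundancy for $d=1$.** Under rules 1–3 the assertion is immediate from the definition of the lists. Under rule 4, deleting $y_j$ leaves a caterpillar $V$ with
$$\Delta(V)=W'\setminus\{\ell_{\min(j,s-1)}\}.$$
By induction, $\ell\in\Lambda_{i+1}(\Delta(V))$. At least one tip of $W$ remains, and it is a tip of $V$ that extends $v$. So $c_i(W)\in\Lambda_i(V)$.

**Redundancy for $d=2$.** Under rule 1, take two empty sets. Under rule 2, take two copies of the repeated element. Under rule 3, take two disjoint pairs, each containing an extension of $u0$ and an extension of $u1$.

Under rule 4, induction gives disjoint $V_1',V_2'\subseteq\{\ell_1,\dots,\ell_{s-2}\}$ whose lists contain $\ell$. Put
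$$V_1=\{y_j:\ell_j\in V_1'\}\cup\{y_{s-1}\},\qquad V_2=\{y_j:\ell_j\in V_2'\}\cup\{y_s\}.$$
These are disjoint caterpillars with $\Delta(V_1)=V_1'$ and $\Delta(V_2)=V_2'$. Each has a tip extending $v$, so both lists contain $c_i(W)$. ∎

### 5.5 Proof of Theorem 3

**The Learner.** Apply Lemma 3 with $d=1$ for part (a), and with $d=2$ for part (b). If at most $w/2$ examples are negative, output $h_0$. Otherwise, if at most $w/2$ are positive, output $h_n$.

In the remaining case, let the *window* $W$ consist of the $\lfloor w/2\rfloor$ largest negative points and the $\lceil w/2\rceil$ smallest positive points, counted with multiplicity. With $c=c(W)$, output
$$h_S=\begin{cases}h_c&\text{if some negative sample point is at least }c,\\h_{c-1}&\text{otherwise.}\end{cases}\tag{7}$$
In the first case, the only mistakes are negative points of the window. In the second, they are positive points smaller than $\max W$. There are thus at most $w/2$ mistakes, which gives both bounds on the empirical error.

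For the analysis, let $F$ be the distribution function of the marginal of $D$, and let $\theta$ be the probability of a negative label. Generate the sample points as $x_j=\min\{x:F(x)\ge u_j\}$, where the $u_j$ are independent and uniform in $(0,1]$. Example $j$ is negative exactly when $u_j\le\theta$. We break ties between equal points using the $u_j$.

#### 5.5.1 Proof of Part (a)

Let $P$ be the law of $h_S$. Then $\mathbb E\,\mathrm{KL}(Q_S\|P)$ equals the entropy $H(h_S)$. Write $S_j$ for the $j$th example and $S_{-j}$ for the others. The chain rule and independence give the following form of Han's inequality:
$$H(h_S)=\sum_jI(h_S;S_j\mid S_1,\dots,S_{j-1})\le\sum_jI(h_S;S_j\mid S_{-j})=\sum_jH(h_S\mid S_{-j}).\tag{8}$$

Suppose that a window is used. Remove example $j$ from it if it is there, and remove its last element otherwise. What remains is a run of $w-1$ consecutive points in the sorted $S_{-j}$, and the list of this run contains $c$. There are at most $m$ such runs.

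So $S_{-j}$ leaves at most $2+2mT$ possibilities for $h_S$. By (8),
$$H(h_S)\le m\ln(2+2mT)\le m\log^{(t)}n+O(m^2).\qquad∎$$

#### 5.5.2 Proof of Part (b)

Let $I_j=\{u\in(0,1]:|u-\theta|\le jw/m\}$. If a window is used, let $\rho\ge1$ be the least integer such that $I_\rho$ contains all of its $u$-values. Otherwise put $\rho=0$.

If $\rho>j\ge1$, then one of the two intervals of length $jw/m$ adjacent to $\theta$ lies in $[0,1]$ and contains at most $w/2$ of the values $u_1,\dots,u_m$. A Chernoff bound gives
$$\Pr[\rho>j]\le2e^{-jw/8}.\tag{9}$$

For $j\ge1$, let $p_j(z)=\Pr[\rho=j,\ c=z]$. Define
$$q_j(z)=\sum_{s=0}^{\min(w,m)}\frac{m^s}{s!}\Pr\big[u_1,\dots,u_s\in I_j,\ z\in\Lambda(\{x_1,\dots,x_s\})\big].$$
If $\rho=j$ and $c=z$, then by Lemma 3 there are two disjoint sets of examples whose $u$-values lie in $I_j$ and whose lists contain $z$. Fixed disjoint sets of examples are independent. A union bound over pairs of index sets therefore gives $p_j(z)\le q_j(z)^2$. Consequently,
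$$\sum_z\sqrt{p_j(z)}\le\sum_zq_j(z)\le T\sum_{s\ge0}\frac{(2jw)^s}{s!}=Te^{2jw}.$$

Put $\xi_j=\delta\,2^{-j-1}/(Te^{2jw})$. The pairs $(j,z)$ with $p_j(z)\le\xi_j^2$ have total probability at most $\sum_{j\ge1}\xi_jTe^{2jw}=\delta/2$. By (9), we also have $\rho w\le w+8\ln(4/\delta)$, except with probability $\delta/2$. So with probability at least $1-\delta$, either no window is used or
$$\ln\frac1{p_\rho(c)}\le2\ln\frac1{\xi_\rho}=O\big(\ln T+w+\ln(1/\delta)\big).$$

Choose a prior that gives mass at least $1/4$ to each of $h_0$ and $h_n$, and mass at least $\frac14\sum_jp_j(z)$ to each of $h_z$ and $h_{z-1}$ for every $z$. These requirements total at most one. Since $\mathrm{KL}(Q_S\|P)=\ln(1/P(h_S))$, the result follows. ∎

#### 5.5.3 Proof of Part (c)

Use Lemma 3 with $d=1$ and $t=m$. Take $W$ to be the whole sample, and define $h_S$ by (7). As in part (a), (8) gives $H(h_S)\le m\ln(2T)$.

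Put $\lambda=1/(m+1)$. The posterior gives mass $\lambda$ to $h_S$, and mass $1-\lambda$ to the constant hypothesis equal to the first label. Let the prior be the corresponding mixture of the law of $h_S$ and the uniform distribution on the two constant hypotheses. By convexity,
$$\mathbb E\,\mathrm{KL}(Q_S\|P)\le\lambda H(h_S)+\ln2\le\log^{(m)}n+O(m).$$

It remains to bound the error. Put $\beta=|\theta-1/2|$. The constant hypothesis has expected error $2\theta(1-\theta)=1/2-2\beta^2$.

The error of $h_z$ is $|F(z)-\theta|$. In the first case of (7), $u_{\min}\le F(c)\le\theta$. In the second, $\min\{u_{\min},\theta\}\le F(c-1)<u_{\max}$. In both cases,
$$\mathcal L_D(h_S)\le\max\{\theta-u_{\min},\,u_{\max}-\theta\}\le\tfrac12+\beta-\min\{u_{\min},\,1-u_{\max}\}.$$
The last minimum has expectation $\int_0^{1/2}(1-2x)^m\,dx=\lambda/2$. Since $\lambda\le1/2$,
$$\mathbb E\,\mathcal L_D(Q_S)\le\tfrac12+\lambda\beta-\tfrac{\lambda^2}2-\beta^2\le\tfrac12-\tfrac{\lambda^2}4.\qquad∎$$

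### 5.6 Proofs of Corollaries 2 and 3

**Lower Bounds.** For large $m$, put $\gamma=1/m$ and $p=\epsilon/(1/2-\gamma)=2\epsilon+O(1/m)$. By Chebyshev's inequality, there is $c'=c'(\epsilon,\delta)$ such that $t=\lceil2\epsilon m+c'\sqrt m\rceil\le m$ satisfies $\Pr[1\le\mathrm{Bin}(m,p)\le t]\ge1-\delta/2$.

Apply Theorem 2(a) with $\delta/2$. It shows that $\kappa\sqrt{\log^{(t)}n}$ is unavoidable whenever $\log^{(t)}n\ge\kappa^{-2}$, where $\kappa^{-1}$ is polynomial in $m$. For fixed $m$ and large $n$, this value exceeds $\log^{(t+1)}n$. That is the lower bound in Corollary 2.

For Corollary 3(ii) we may assume $m=\lfloor(1-\alpha)\log^*n/(2\epsilon)\rfloor$, because an algorithm may ignore examples. Then $t\le(1-\alpha/2)\log^*n$ for large $n$. So $\log^{(t)}n$ is at least a tower of twos of height $\Omega(m)$, which exceeds $\kappa^{-2}4^m$.

**Upper Bounds.** By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta/2$ all thresholds satisfy $|\mathcal L_D-\mathcal L_S|=O(\sqrt{\log(1/\delta)/m})$. Apply Theorem 3(a) with $t=\lfloor2\epsilon m-c''\sqrt m\rfloor$, where $c''=c''(\delta)$ is large. Markov's inequality then shows that
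$$\frac2\delta\big(m\log^{(t)}n+O(m^2)\big)$$
is achievable. For fixed $m$ and large $n$, this is less than $\log^{(t-1)}n$, which completes Corollary 2. If $m\ge(1+\alpha)\log^*n/(2\epsilon)$ and $n$ is large, then $t\ge\log^*n$ and the value is $O(m^2)$. This completes Corollary 3(ii).

Finally, Corollary 3(i) follows by substituting Theorem 3(b), with $t=\log^*n$, into (1). ∎

## 6 Discussion

At error $\epsilon$, each additional $1/(2\epsilon)$ examples asymptotically remove one exponential from the optimal KL term. Between $(1-\alpha)\log^*n/(2\epsilon)$ and $(1+\alpha)\log^*n/(2\epsilon)$ examples, that term falls from a tower to a polynomial in $m$. A further constant factor in the sample size suffices for the PAC-Bayes bound to certify error $\epsilon$.

**Remaining gaps.** We do not determine the leading constant for certification. It would be interesting to know whether $(1+o(1))\log^*n/(2\epsilon)$ examples allow error $\epsilon$ with a KL term of $o(m)$. We also do not know whether the square root in Theorem 2(a) can be removed, as it is in part (b), or whether the $\sqrt m$ term in Corollary 2 is necessary.

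**Interpolating algorithms.** Our learners make a few mistakes on the sample. For proper learners this cannot be avoided, since consistency forces $\Omega(\log\log n)$ mutual information [2, 17]. By Theorem 3(b), allowing $\log^*n$ training mistakes reduces the information to $O(\log^*n)$, however large the sample is.
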